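# Outcome Spaces That Admit a Smooth Budget-Additive Market Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market is *budget additive* if like-minded traders who act one after another move the prices exactly as a single trader with their combined budget would. Devanur, Dudík, Huang and Pennock introduced this property and gave sufficient conditions for it. We determine the sets of securities for which it can be achieved at all when the designer may choose any *smooth* market maker, meaning one with bounded loss, no arbitrage, and a twice continuously differentiable cost function with positive definite Hessian. Such a market maker exists if and only if the convex hull of the payoff vectors can be built from points and cross-polytopes by products and joins. Whenever one exists, the logarithmic market scoring rule over the extreme payoff vectors is one. That rule is therefore budget additive for every hierarchy of conditional questions. On the other hand, no smooth market maker is budget additive for positions in a ranking of three or more items, for a knockout tournament with eight or more teams, or for adjacent pairs in a chain of four or more variables. The proof uses a decomposition theorem for polytopes that extends a theorem of Hansen and Lima beyond central symmetry.

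## 1 INTRODUCTION

Most participants in a prediction market can stake only a little money. An operator hopes that this does not matter, and that a hundred people who agree and have ten dollars each will move the prices as far as one person with a thousand dollars. Devanur, Dudík, Huang and Pennock [7] call this *budget additivity*. They show that it can fail, and that it follows from a geometric condition on the market maker which they call acute angles. They verify the condition in several cases. In particular, the logarithmic market scoring rule (LMSR) [13] is budget additive on independent multiple-choice questions.

Combinatorial markets trade questions that are logically related. Here the application dictates the securities, while the cost function is the designer's to choose from an infinite-dimensional family [1]. Suppose that four states vote in sequence, and we wish to trade the joint result of every two consecutive states. If one cost function is not budget additive, should the designer look for another? Sufficient conditions do not answer this, and neither do counterexamples for particular cost functions.

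We answer the question for all sets of securities over a finite outcome space and all smooth market makers. Smooth means that the loss is bounded, there is no arbitrage, and every risky bundle has a finite, nonzero, continuously varying price impact. The answer depends only on the convex hull $\mathcal M$ of the payoff vectors. Call $\mathcal M$ *nested* if it can be built from points and cross-polytopes by two operations:

- A *product* runs two markets side by side.
- A *join* asks a yes/no question and attaches a separate conditional market to each answer.

Our main result, Theorem 5.1, says that the following are equivalent: some smooth market maker is budget additive; LMSR over the vertices of $\mathcal M$ is budget additive; $\mathcal M$ is nested.

One direction enlarges the known supply of budget-additive markets. An operator can trade on who wins a nomination, on several independent questions conditional on each nominee, on further questions conditional on those answers, and so on. The other direction shows that no smooth cost function ever succeeds where LMSR fails. In the voting example, LMSR is budget additive for three states, and no smooth market maker is budget additive for four. Corollary 5.2 gives the exact threshold for markets on marginals, rankings, committees and tournaments.

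Our results concern exact additivity. Smoothness excludes cost functions whose prices reach the boundary of $\mathcal M$. Among those we treat only quadratic costs, which yield no further outcome spaces (Remark 5.3).

**Proof overview and techniques.** Budget additivity is first reduced to a local condition on the Hessian of the cost function. We then remove the cost function from this condition by following prices to the boundary of $\mathcal M$. What remains is a property of the polytope alone: any two disjoint faces are separated by a tradable yes/no event.

To classify polytopes with this property, we form a graph on the minimal tradable events, joining two events when they are mutually exclusive. The graph has no induced path on four vertices. Its components show that the polytope is a join, a product, or a free sum of centrally symmetric polytopes.

A second boundary argument handles free sums. Near a facet, a rescaled inverse Hessian converges to a nonnegative kernel. An equality case of the Cauchy–Schwarz inequality then forces the facet to be a simplex, which leaves only cross-polytopes.

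**Other related work.** The budget constraint we use is due to Fortnow and Sami [9]. Budget-limited trading has also been studied in exponential family markets [2] and smooth quadratic markets [14]. The known obstacles to combinatorial LMSR markets are mainly computational [4], whereas ours holds regardless of computing power.

Our local condition is an infinitesimal form of the acute angles of [7]. For a single inner product, it is a weak form of the perfect centering studied by Broadie [3] and by Fukuda and Weibel [10]. For centrally symmetric polytopes, separation of disjoint faces goes back to Hanner [11], and the decomposition into products and free sums is the theorem of Hansen and Lima [12]. Reisner [15] related those polytopes to graphs without induced four-vertex paths. We know of no earlier classification without central symmetry. Parts of Appendix B adapt the join-hull and Pasch arguments of abstract convexity [17].

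## 2 PRELIMINARIES

**Securities and cost functions.** We follow the model of [7]. Outcomes form a finite set $\Omega\subset\mathbb R^d$ of payoff vectors, and $\mathcal M=\operatorname{conv}\Omega$. We discard redundant securities, so $\mathcal M$ has dimension $d$. A convex cost function $C$ quotes prices $p(q)=\nabla C(q)$ in the state $q\in\mathbb R^d$. Moving the state from $q$ to $q'$ pays
$$U(q',\omega;q)=(q'-q)\cdot\omega-C(q')+C(q)$$
in outcome $\omega$. This is affine in $\omega$ and additive over consecutive trades.

**Definition 2.1.** A cost function is *smooth* if it is twice continuously differentiable, its Hessian is positive definite everywhere, and $C(q)-\max_{\omega\in\Omega}q\cdot\omega$ is bounded.

The last requirement says that the market maker's loss is bounded and that prices stay in $\mathcal M$. For smooth $C$, the map $p$ is a diffeomorphism onto $\operatorname{int}\mathcal M$. The conjugate $R=C^*$ is bounded on $\mathcal M$, and $\nabla R=p^{-1}$ tends to infinity in norm at the boundary. An example is the LMSR, or log-partition, cost $C(q)=\ln\sum_\omega e^{q\cdot\omega}$.

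**Budget constraints.** A trader with belief $\mu$ and budget $B$ maximizes $U(q',\mu;q)$ subject to $U(q',\omega;q)\ge -B$ for all $\omega\in\Omega$. Let $\hat Q(B;q)$ be the set of solutions. The cost function is *budget additive* if, for all $\mu\in\operatorname{int}\mathcal M$, all states $q_0$ with interior prices, and all $B,B'\ge0$,
$$q\in\hat Q(B;q_0),\quad q'\in\hat Q(B';q)\quad\Longrightarrow\quad q'\in\hat Q(B+B';q_0).$$
For a given $C$, the constraints depend on $\Omega$ only through $\mathcal M$. From now on, $\Omega$ is the vertex set of $\mathcal M$.

**Geometry of polytopes.** We identify faces with their vertex sets, and write $X\vee Y$ for the smallest face containing $X$ and $Y$. For a nonempty proper face $X$, let $X^\perp$ be the space of vectors $a$ for which $a\cdot x$ is constant on $X$. Let $\mathcal K(X)\subseteq X^\perp$ consist of those for which this constant is the minimum over $\mathcal M$. Let $\pi_X$ be the affine quotient map that collapses $\operatorname{aff}X$ to the origin.

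A polytope is the *join* $\mathcal M_1*\mathcal M_2$ of two faces that partition its vertices if every affine function on either face extends affinely by zero on the other. The *free sum* $\mathcal M_1\oplus\mathcal M_2$ is the convex hull of two origin-symmetric polytopes of positive dimension lying in complementary subspaces. Its proper faces are the joins of a proper, possibly empty, face of each summand. A *cross-polytope* is an affine copy of $\operatorname{conv}\{\pm e_1,\dots,\pm e_k\}$.

**Definition 2.2.** The *nested* polytopes form the smallest class that contains points and cross-polytopes and is closed under products, joins and affine isomorphisms.

Faces of nested polytopes are nested.

**Two earlier results.** We use the following results of [7], specialized to smooth costs. An outcome is *tight* for a trade if its budget constraint holds with equality.

**Lemma 2.3** ([7, Lemma 3.1]). *For $B>0$, a feasible $q'$ lies in $\hat Q(B;q)$ if and only if $p(q')$ is in the convex hull of $\mu$ and the tight outcomes.*

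**Theorem 2.4** ([7, Theorem 5.2 with Proposition 4.2]). *Suppose that for every nonempty proper face $X$, the conditions $q'-q\in X^\perp$ and $\pi_Xp(q')=\lambda\,\pi_Xp(q)$ with $\lambda\ge1$ imply $q'-q\in\mathcal K(X)$. Then $C$ is budget additive.*

## 3 A LOCAL CONDITION

Fix a smooth $C$ and a state $q$, with price $\nu=p(q)$ and Hessian $H=\nabla^2C(q)$. Define an inner product by
$$\langle v,v'\rangle_\nu=v\cdot H^{-1}v'=v\cdot\nabla^2R(\nu)\,v'.$$
For a nonempty proper face $X$, the *foot* $z_X$ is the orthogonal projection of $\nu$ onto $\operatorname{aff}X$ in this inner product. Put
$$u_X(y)=\langle\nu-z_X,\;y-z_X\rangle_\nu .$$
This affine function vanishes on $X$. Its slope $a$ is the unique vector with
$$a\in X^\perp,\qquad Ha\in\nu-\operatorname{aff}X. \tag{3.1}$$
Equivalently, among affine functions $u$ that vanish on $X$, the function $u_X$ minimizes
$$\tfrac12\,\nabla u\cdot H\nabla u-u(\nu). \tag{3.2}$$

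**Definition 3.1.** The cost $C$ is *acute at* $X$ if $u_X\ge0$ on $\mathcal M$ in every state. Equivalently, $\langle z_X-\nu,\cdot\rangle_\nu$ attains its maximum over $\mathcal M$ on $X$.

**Lemma 3.2.** *If $C$ is acute at every nonempty subface of $X$, then $z_X\in\operatorname{conv}X$.*

*Proof.* Let $X'$ be a facet of $X$. On $\operatorname{aff}X$ we have $u_{X'}(y)=\langle z_X-z_{X'},y-z_{X'}\rangle_\nu$. Either $z_X=z_{X'}$, or this function defines the facet inequality of $X'$ and is positive at $z_X$. In both cases $z_X$ satisfies that inequality. ∎

The next two propositions are proved in Appendix A.

**Proposition 3.3.** *A smooth cost is budget additive if and only if it is acute at every nonempty proper face.*

**Proposition 3.4.** *If a smooth budget-additive cost exists, then $\mathcal M$ has the following property.*

(∗) *Let $X$ be a nonempty proper face. If an affine function $\ell$ vanishes on a facet of $\pi_X\mathcal M$ and $\ell(0)=1$, then $\ell\le1$ on $\pi_X\mathcal M$.*

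## 4 SEPARATED POLYTOPES

Property (∗) does not mention the cost function. We now give it a combinatorial form.

An *event* is a set $E\subseteq\Omega$ whose indicator is an affine function, so that cash and the listed securities can replicate a bet on $E$. We write $E(\cdot)$ for this function. Events are faces. Complements, disjoint unions and nested differences of events are events.

**Definition 4.1.** A polytope is *separated* if, for any two disjoint faces, some event contains the first and misses the second.

Faces of a separated polytope are separated. A *swap* replaces two vertices in a list by two vertices with the same sum.

**Proposition 4.2.** *A polytope of positive dimension satisfies (∗) if and only if it is separated. In that case:*

(a) *The complement of every facet is an event. We call these events* atoms.

(b) *If $X,Y$ are nonempty faces and $\omega\in X\vee Y$, then $\omega+t=x+y$ for some $x\in X$, $y\in Y$ and $t\in\Omega$.*

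(c) *Any two lists of vertices with the same length and the same sum are connected by swaps.*

The proof is in Appendix B. Separation can often be refuted with six outcomes.

**Lemma 4.3** (Hexagon test). *Suppose that vertices of a separated polytope satisfy $x+x'+z'=y+y'+z$. Then no two disjoint faces contain $\{x,x'\}$ and $\{y,y'\}$ respectively.*

*Proof.* A separating event would sum to at least $2$ on the left and to at most $1$ on the right. ∎

**Example 4.4** (A chain of four). Trade the joint values of adjacent pairs among four binary variables. The payoff vectors of the indicated outcomes satisfy
$$1010+0100+0001=0101+0010+1000 .$$
The set $\{1010,0100\}$ is the face on which the first three variables alternate and the last is $0$. Symmetrically, $\{0101,0010\}$ is a face. So the polytope is not separated, and no smooth market maker is budget additive. The same relation holds if the pair formed by the first and last variables is traded as well.

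**Theorem 4.5** (Decomposition). *Every separated polytope of positive dimension is a join, a product of two polytopes of positive dimension, or a free sum.*

The proof is in Appendix C.

## 5 THE CLASSIFICATION

**Theorem 5.1.** *For any finite outcome space, the following are equivalent:*

(i) *Some smooth cost function is budget additive.*

(ii) *The log-partition cost over the vertices of $\mathcal M$ is budget additive.*

(iii) *$\mathcal M$ is nested.*

**Standard combinatorial markets.** A *marginal market* has finitely many variables, each with a finite range of at least two values. It also has a family of sets of variables, called scopes, which cover the variables and of which none contains another. There is one security for each joint value of each scope. The market is *hierarchical* if, for any two variables, the families of scopes containing them are nested or disjoint. This is the condition that appears in the query dichotomy of Dalvi and Suciu [6].

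**Corollary 5.2.** *For each market below, a smooth budget-additive market maker exists exactly under the stated condition, and in that case LMSR is one.*

| Market | Securities | Condition |
|---|---|---|
| (a) Marginal market | joint values of scopes | hierarchical |
| (b) Ranking of $m$ items | item $i$ has position $j$ | $m\le2$ |
| (c) Ranking of $m$ items | item $i$ precedes item $j$ | $m\le3$ |
| (d) Choice of $k$ out of $m$ items, $0<k<m$ | item $i$ is chosen | $k\in\{1,m-1\}$ or $m=4$ |
| (e) Knockout with $2^r$ teams | team $i$ wins game $g$ | $r\le2$ |

The proof is in Appendix D.

**Remark 5.3** (Quadratic costs). The necessity proof of Proposition 3.3 is local, so it also applies to a positive definite quadratic cost on $\operatorname{int}\mathcal M$. By Lemma 3.2, every point of $\mathcal M$ then projects orthogonally into every facet, so no dihedral angle is obtuse. By Coxeter's theorem [5], such a polytope is a product of simplices, and it is therefore nested.

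### 5.1 Proof of Theorem 5.1

Clearly (ii) implies (i). Part 1 shows that (iii) implies (ii), and Parts 2–6 show that (i) implies (iii).

**Part 1: LMSR on nested polytopes.** By Proposition 3.3 it suffices to prove acuteness. In the state $q$, let expectations refer to the distribution on $\Omega$ proportional to $e^{q\cdot\omega}$. The objective (3.2) is then $\frac12\operatorname{Var}u-\mathbb Eu$.

Let $\bar u$ minimize $\mathbb E(1-u)^2$ among affine functions vanishing on $X$. Comparing first-order conditions gives $\bar u=(1-\mathbb E\bar u)\,u_X$, where $1-\mathbb E\bar u=\mathbb E(1-\bar u)^2>0$. So we may prove nonnegativity for either minimizer. We use induction on the construction of $\mathcal M$.

*Products.* The distribution is a product, $X=X_1\times X_2$, and $u=u_1+u_2$ with $u_i$ vanishing on $X_i$. The objective (3.2) splits into two, and both minimizers are nonnegative.

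*Joins.* The restrictions of $u$ to the two faces can be chosen independently, and $\mathbb E(1-u)^2$ splits into two terms. Each conditional distribution is again of log-partition form. On a face that misses $X$ the minimizer is $1$, and on a face contained in $X$ it is $0$. Otherwise induction applies.

*Cross-polytopes.* After sign changes, $X=\{e_i:i\in I\}$. A function on the vertices is affine exactly when $u(e_i)+u(-e_i)$ has a common value $2c$. Fix $c$. For $i\in I$ we have $u(-e_i)=2c$, and this pair contributes a constant plus a positive multiple of $(1-2c)^2$. For $i\notin I$, the optimal values $1-u(\pm e_i)$ divide $2(1-c)$ in positive proportions, and the pair contributes a positive multiple of $(1-c)^2$. So the optimal $c$ lies in $[\frac12,1]$, and all values of $\bar u$ are nonnegative.

**Part 2: Reduction to a free sum.** Assume (i). By Propositions 3.4 and 4.2, $\mathcal M$ is separated. Apply Theorem 4.5 repeatedly to factors of joins and products, until only points and free sums remain. Let $F=F_1\oplus F_2$ be one of these free sums. It suffices to prove that $F$ is a cross-polytope.

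We claim that there is an affine surjection $\rho:\mathcal M\to P=F*J$, with $J$ possibly empty, that has the following property. Whenever a face of $P$ meets $F$, the directions of its preimage include all directions collapsed by $\rho$. To construct $\rho$, start from the identity on $F$ and go up the decomposition. At a product, project away the other factor. At a join, leave the other factor unchanged and join it to $J$. Both steps preserve the property.

Restrict $C$ to the bundles whose payoffs factor through $\rho$. This gives a smooth cost for $P$. If a proper face $X$ of $P$ meets $F$, every affine function vanishing on $\rho^{-1}(X)$ factors through $\rho$. The two problems (3.2) therefore coincide, and the restricted cost is acute at $X$. We work with this cost from now on, and $R$ denotes its conjugate.

Put the center of $F$ at the origin. Choose facets $A_i$ of $F_i$, so that $A=A_1*A_2$ is a facet of $F$. By Proposition 4.2(a), the vertices of $F$ are $A\cup(-A)$. The face $G=A*J$ is a facet of $P$. Let $\theta$ be the affine function equal to $0$ on $G$ and to $1$ on $-A$.

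**Part 3: Approaching the facet $G$.** Fix $\bar\alpha$ in the relative interior of $\operatorname{conv}G$, and a vector $e$ along which $\theta$ has slope $1$. We claim that there is a sequence of interior prices $\nu\to\bar\alpha$ with
$$|e|_\nu\big/\operatorname{diam}_\nu G\to\infty, \tag{5.1}$$
where lengths are measured in $\langle\cdot,\cdot\rangle_\nu$.

Use coordinates $(\xi,\theta)$, with $\xi$ along $G$ and $\partial_\theta=e$. If the claim fails, then $R_{\theta\theta}\le c\,\Delta_\xi R$ near $\bar\alpha$ for some constant $c$, where $\Delta_\xi$ is the Laplacian in $\xi$. Let $\chi(\xi)\ge0$ be a nonzero smooth function with small support around $\bar\alpha$. Integration by parts gives
$$0\le\int\chi R_{\theta\theta}\,d\xi\le c\int(\Delta\chi)R\,d\xi=O(1).$$
Hence $\int\chi R_\theta\,d\xi$ stays bounded as $\theta\downarrow0$. On the support of $\chi$, the gradient $\nabla_\xi R$ is bounded because $R$ is convex and bounded. Since $|\nabla R|\to\infty$, the derivative $R_\theta$ decreases to $-\infty$ there. This contradicts monotone convergence and proves (5.1).

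Along this sequence we have the following fact.

(†) *If a proper face $X$ meets both $G$ and $-A$, and $X$ is an edge or a face of $F$, then $\theta(z_X)\to0$.*

Indeed, $\operatorname{conv}X$ contains a point at height $\theta(\nu)$, and this point is at distance $O(\operatorname{diam}_\nu G)$ from $\nu$. Hence $|z_X-\nu|_\nu=O(\operatorname{diam}_\nu G)$. If $X$ is a face of $F$, then $z_X\in P$ by Lemma 3.2. So $z_X-\nu$ differs from $(\theta(z_X)-\theta(\nu))e$ by a vector parallel to $G$ with bounded coordinates, and (5.1) gives (†). If $X$ is an edge, argue in the same way with $e$ replaced by the edge vector, which also satisfies (5.1).

**Part 4: The limiting inner product.** Rescale each inner product in the sequence so that $\operatorname{diam}_\nu A=1$. We pass to subsequences freely. On the space $L$ parallel to $A$, the inner products converge to a nonzero positive semidefinite form $\gamma$. For $v\in\operatorname{aff}P$, let $\phi_v$ be the functional $\langle v-\nu,\cdot\rangle_\nu$ restricted to $L$. It depends affinely on $v$, and $\phi_\nu=0$.

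For $x,x'\in A$, acuteness at these two vertices gives $\phi_x(x-x')\ge0$ and $\phi_{x'}(x'-x)\ge0$. The sum of the two quantities is $|x-x'|_\nu^2\le1$. Hence $\phi_x$ stays bounded. The same argument applies to the vertices of $-A$.

Let $b$ be a vertex of $J$ and let $x\in A$. By (†), the foot on the edge $\{b,-x\}$ is $z=(1-\lambda)b-\lambda x$ with $\lambda\to0$. Acuteness at this edge gives $\phi_z(x'-x)\ge0$ for every $x'\in A$. Therefore $\phi_b(x'-x)\ge-o(1)$ for all $x,x'\in A$, and so $\phi_b\to0$.

It follows that $\phi$ converges to an affine map that vanishes at $\bar\alpha$ and on $J$. The limit then also vanishes at the component $\alpha$ of $\bar\alpha$ in $\operatorname{conv}A$, which is a relative interior point. Consequently
$$\phi_v\to\gamma(v-\alpha,\cdot)\qquad\text{for }v\in\operatorname{conv}A.$$
Write $k(v,v')=\gamma(v-\alpha,v'-\alpha)$.

**Part 5: A nonnegative kernel.** Let $X$ be a proper face of $F$ that meets both $A$ and $-A$. By Lemma 3.2 and (†), its foot converges to a point $z\in\operatorname{conv}(X\cap A)$. The functional $\langle z_X-\nu,\cdot\rangle_\nu$ is maximal over $F$ on $X$, and by symmetry it is minimal on $-X$. In the limit,
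$$k(z,\cdot)\text{ is maximal over }A\text{ on }X\cap A,\text{ and minimal on }(-X)\cap A. \tag{5.2}$$

For $x_1\in A_1$ and $x_2\in A_2$, apply (5.2) to the edges $\{x_1,-x_2\}$ and $\{x_2,-x_1\}$. We get
$$k(x_1,x_2)=\min_A k(x_1,\cdot)=\min_A k(x_2,\cdot).$$
So all these numbers have a common value $-c$. The kernel $K=c+k$ is nonnegative on $A\times A$, vanishes on $A_1\times A_2$, and satisfies $K(\cdot,\alpha)=c$. If $c=0$, then $K=0$ because $\alpha$ is a relative interior point, which contradicts $\gamma\ne0$. So $c>0$, and we rescale to make $c=1$.

The hyperplane $\operatorname{aff}A$ of $\operatorname{span}F$ misses the origin. Affine functions on $A$ therefore extend to linear functions on $\operatorname{span}F$, and $K$ extends to a positive semidefinite bilinear form.

**Part 6: The facet is a simplex.** We show that $A_2$ is a simplex, assuming that it is not a point. Regard its events as functions that vanish on $A_1$. Write $\alpha=\alpha_1+\alpha_2$ with $\alpha_i\in\operatorname{span}A_i$. Then $K(\alpha_2,\cdot)$ is the indicator of $A_2$.

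Let $E$ be an atom of $A_2$, let $E'=A_2\setminus E$, and put $p_E=E(\alpha)>0$. The set $X=E'\cup(-E)$ is a proper face of $F_2$, and hence of $F$. Let $z\in\operatorname{conv}E'$ be its limiting foot. By (5.2), $K(z,\cdot)$ is constant on $E'$ and minimal on $E$. It is nonnegative and vanishes on $A_1$, so it vanishes on $E$. As it equals $1$ at $\alpha$, it is $E'(\cdot)/E'(\alpha)$. The vector $y_E=\alpha_2-E'(\alpha)z$ thus satisfies
$$K(y_E,\cdot)=E(\cdot),\qquad K(y_E,y_E)=p_E. \tag{5.3}$$
Since the atoms span all affine functions on $A_2$, the form $K$ is nondegenerate on $\operatorname{span}A_2$. The Cauchy–Schwarz inequality applied to (5.3) gives
$$p_E\,K(x,x)\ge1\qquad\text{for every }x\in E.$$

Fix a vertex $x\in A_2$. The function $K(x,\cdot)$ is nonnegative, so it is a combination $\sum_Ec_EE(\cdot)$ of atoms with $c_E\ge0$. Evaluating at $\alpha$ gives $\sum_Ec_Ep_E=1$. Hence
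$$K(x,x)=\sum_{E\ni x}c_E\le\sum_{E\ni x}c_E\,p_E\,K(x,x)\le K(x,x).$$
Equality holds throughout, and $K(x,x)\ge1$. So some atom $E\ni x$ has $p_EK(x,x)=1$. This is the equality case of Cauchy–Schwarz, which gives $K(x,\cdot)=E(\cdot)/p_E$.

Thus, for every vertex $x$ of $A_2$, the function $K(x,\cdot)$ takes only the values $0$ and $K(x,x)$ on vertices. If $K(x,x')>0$, then $K(x,x)=K(x,x')=K(x',x')$, and nondegeneracy gives $x=x'$. Every singleton of $A_2$ is therefore an event, so $A_2$ is a simplex.

The same argument applies to $A_1$. Hence $A$ is a simplex, and $F=\operatorname{conv}(A\cup-A)$ is a cross-polytope. ∎

## A PROOFS FOR THE LOCAL CONDITION

**Lifting rays.** Fix a nonempty proper face $X$ and a state $q$. Up to a linear term, the restriction of $C$ to $q+X^\perp$ is a smooth cost for $\pi_X\mathcal M$. So every $\zeta\in\operatorname{int}\pi_X\mathcal M$ equals $\pi_Xp(q(\zeta))$ for a unique $q(\zeta)\in q+X^\perp$, which depends differentiably on $\zeta$.

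Differentiating along a ray shows that $\lambda\frac{d}{d\lambda}q(\lambda\zeta)$ satisfies (3.1). It is therefore the slope of $u_X$ at that state. If $C$ is acute at $X$, integration gives
$$q(\lambda'\zeta)-q(\lambda\zeta)\in\mathcal K(X)\qquad\text{for }0<\lambda\le\lambda', \tag{A.1}$$
whenever both points are interior.

*Proof of Proposition 3.3.* Sufficiency follows from (A.1) and Theorem 2.4.

For necessity, fix $X$ and $q$, and let $\nu=p(q)$. Choose $y$ in the relative interior of $\operatorname{conv}X$, and an interior belief $\mu$ such that $\nu$ lies strictly between $y$ and $\mu$. Convexity of $C$ gives
$$\max_\omega\,[-U(q',\omega;q)]\ge\max_\omega\,(q'-q)\cdot(\nu-\omega)\ge c\,|q'-q| \tag{A.2}$$
for some $c>0$. So nonzero trades need positive budgets, and optimal trades exist.

Choose a small $w$ whose minimizers over $\Omega$ are exactly $X$, and put $q_0=q-w$. Let $B>0$ be the worst-case loss of the trade from $q_0$ to $q$. The tight outcomes of this trade are $X$, so $q\in\hat Q(B;q_0)$ by Lemma 2.3.

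Let $q'\in\hat Q(\varepsilon;q)$. By (A.2), $q'\to q$ as $\varepsilon\downarrow0$. Let $y'$ be the point where the ray from $\mu$ through $p(q')$ leaves $\mathcal M$, so that $y'\to y$. The tight outcomes of a trade with positive budget lie in a proper face. Lemma 2.3 therefore shows that $y'$ is a convex combination of tight outcomes, and $U(q',y';q)=-\varepsilon$.

By budget additivity, the same reasoning applies to the trade from $q_0$ to $q'$ and gives $U(q',y';q_0)=-B-\varepsilon$. Subtracting, $U(q,y';q_0)=-B$, so $y'\in\operatorname{conv}X$. For small $\varepsilon$, the point $y'$ is in the relative interior of $\operatorname{conv}X$. All of $X$ is then tight for the second trade. Thus
$$0\ne q'-q\in\mathcal K(X),\qquad p(q')\in\operatorname{aff}(X\cup\{\nu\}).$$

Let $a\in\mathcal K(X)$ be a limit point of $(q'-q)/|q'-q|$. Then $Ha=\beta(\nu-y)+l$ for some scalar $\beta$ and some $l$ parallel to $X$. Both $a\cdot Ha$ and $a\cdot(\nu-y)$ are positive, so $\beta>0$. By (3.1), $a/\beta$ is the slope of $u_X$. Hence $u_X\ge0$ on $\mathcal M$. ∎

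*Proof of Proposition 3.4.* Let $\zeta$ be a relative interior point of the given facet of $\pi_X\mathcal M$. The points $\lambda\zeta$ with $0<\lambda<1$ are interior, and $|q(\lambda\zeta)|\to\infty$ as $\lambda\uparrow1$. Let $a$ be a limiting direction of $q(\lambda\zeta)-q(\zeta/2)$. By (A.1), $a\in\mathcal K(X)$. So $a$, viewed as a linear function on $\pi_X\mathcal M$, is minimized at the origin.

For any interior $\zeta'$, monotonicity of the gradient gives
$$\bigl(q(\lambda\zeta)-q(\zeta')\bigr)\cdot(\lambda\zeta-\zeta')\ge0.$$
In the limit, $a\cdot\zeta\ge a\cdot\zeta'$. Thus $a$ is an outer normal of the facet, and $\ell$ is maximized at the origin. ∎

## B PROOF OF PROPOSITION 4.2

We use a standard form of Farkas' lemma [8]. On a polytope of positive dimension, every nonnegative affine function is a nonnegative combination of the functions defining the facets.

**Separation implies (∗).** Separate $X$ from the preimage of the given facet by an event containing $X$. This event factors through $\pi_X$, vanishes on the facet, and is $1$ at the origin. So it equals $\ell$, and $\ell\le1$.

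For the rest of this appendix, assume (∗).

**Proof of (a).** Taking $X$ to be a vertex shows that each facet function is maximal at every vertex outside its facet. It therefore takes two values on $\Omega$.

In particular, the vertices are exactly the points of $\mathcal M$ at which all atoms take values in $\{0,1\}$. If $\omega\in x\vee y$, every atom that agrees at $x$ and $y$ takes the same value at $\omega$. Hence
$$\omega\in x\vee y\quad\Longleftrightarrow\quad x+y-\omega\in\Omega\qquad(x,y,\omega\in\Omega). \tag{B.1}$$

**Proof of (b).** First let $Y=\{y\}$. We may assume $y\notin X$, since otherwise we can take $x=\omega$ and $t=y$. Shrink $X$ to a minimal nonempty face with $\omega\in X\vee y$, and suppose that $X$ has positive dimension.

For each facet $X'$ of $X$, minimality gives an atom $E_{X'}$ that contains $\omega$ and misses $X'\cup\{y\}$. It meets $X$, because $\omega\in X\vee y$. So its restriction to $X$ defines the facet $X'$. Choose $c_{X'}\ge0$ such that $u=\sum c_{X'}E_{X'}$ equals $1$ on $X$. Evaluating at a vertex of a facet with $c_{X'}>0$ shows that $\sum c_{X'}>1$. Thus $u(\omega)>1$, while $u(y)=0$.

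The function $u$ factors through $\pi_X$. Write it as a nonnegative combination of facet functions of $\pi_X\mathcal M$, and let $v$ be the sum of the terms that do not vanish at the origin. Then $0\le v\le u$ and $v=1$ on $X$, and (∗) gives $v\le1$. So $u-v$ is nonnegative, vanishes on $X\cup\{y\}$, and is positive at $\omega$. This contradicts $\omega\in X\vee y$. Hence $X$ is a vertex, and (B.1) applies.

For general $Y=Y'\vee y$, use induction on the number of vertices generating $Y$. We get $\omega\in z\vee y$ with $z\in x\vee y'$, $x\in X$ and $y'\in Y'$. Then $\omega\in(y\vee y')\vee x$, and the first case finishes the proof.

**Proof of (c).** If $\omega\in x_1\vee\dots\vee x_k$, then swaps can bring $\omega$ into the list $x_1,\dots,x_k$. Indeed, by (b), $\omega\in x\vee x_k$ for some $x\in x_1\vee\dots\vee x_{k-1}$. Bring in $x$ by induction, and swap once more.

Given two lists with the same length and sum, every entry of the second lies in the face generated by the first. Bring one entry in, cancel it, and repeat. This proves (c).

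In the coordinates given by the atoms, all vertices are integer vectors. So the affine dependencies are spanned by integer ones. By (c), a function on $\Omega$ is affine whenever its sum over a list is preserved by swaps.

**Property (∗) implies separation.** Enlarge two disjoint nonempty faces to a maximal disjoint pair $X,Y$. Suppose that some vertex $\omega$ is in neither. Then $X\vee\omega$ meets $Y$, and $Y\vee\omega$ meets $X$. By (b),
$$x+\omega=y+z,\qquad y'+\omega=x'+z'$$
for some $x,x'\in X$, $y,y'\in Y$ and vertices $z,z'$. Hence $x+x'+z'=y+y'+z$, so $z\in(x\vee x')\vee z'$.

By (b) again, $z+t=x''+z'$ for some $x''\in x\vee x'$ and some vertex $t$. By (B.1), $\bar x=x+x'-x''$ is a vertex, and it lies in $X$. But $\bar x+t=y+y'$, so $\bar x\in Y$, which is a contradiction.

Thus $X$ and $Y$ partition $\Omega$. Since both are faces, swaps preserve the number of entries in $X$. So $X$ is an event. ∎

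## C PROOF OF THEOREM 4.5

Let $\mathcal M$ be separated and of positive dimension. The *exclusion graph* has the atoms as nodes, with two atoms adjacent when they are disjoint.

By Farkas' lemma, every nonempty event contains an atom. Subtracting atoms repeatedly shows that it is a disjoint union of atoms. If an event $E$ is *proper*, meaning $E\ne\emptyset,\Omega$, then the atoms inside $E$ and those inside $E^c$ all lie in one component of the graph. We say that $E$ *belongs* to that component.

If $E$ and $E^c$ are both atoms, they form a whole component, because no atom contains another. Every component with just two atoms has this form.

We will use one consequence of Proposition 4.2(b) several times. If $x,y$ lie in an atom $E$, then $y\in x\vee E^c$ because $E^c$ is a facet. Therefore
$$x+y'=y+x'\qquad\text{for some vertices }x',y'\notin E. \tag{C.1}$$

**Part 1: There is no induced path on four nodes.** Suppose that $E_1,E_2,E_3,E_4$ is such a path. Choose $x\in E_1\cap E_3$, $y\in E_2\cap E_4$ and $z\in E_1\cap E_4$. Their membership patterns in the four atoms are $1010$, $0101$ and $1001$.

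By (C.1), $x+s=z+s'$ with $s,s'\notin E_1$. Comparing memberships forces the patterns $s=0001$ and $s'=0010$. Similarly, $y+r=z+r'$ with patterns $r=1000$ and $r'=0100$. Thus
$$x+r'+s=y+s'+r.$$
The face $(E_1\cup E_2)\setminus E_4$ contains $x$ and $r'$. The face $(E_3\cup E_4)\setminus E_1$ contains $y$ and $s'$. These faces are disjoint because $E_2\cap E_3=\emptyset$, which contradicts Lemma 4.3.

By Seinsche's theorem [16], a connected graph with at least two nodes and no induced four-node path has a disconnected complement. So each component $\mathcal A$ splits into two nonempty families, with every atom of one disjoint from every atom of the other. The unions $W,W'$ of the two families partition $\Omega$. If $f$ is in the linear span of $\mathcal A$, then $f\mathbf 1_W$ and $f\mathbf 1_{W'}$ are affine. This span contains the constants, so $W$ and $W'$ are events.

**Part 2: If the graph is connected, $\mathcal M$ is a join.** In this case $\mathcal A$ spans all affine functions, so $\mathcal M$ is the join of $W$ and $W'$.

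**Part 3: If all components have two atoms, $\mathcal M$ is centrally symmetric.** Choose vertices $x,y$ with $x\vee y$ maximal. If this face lies in a facet, that facet is an atom $E$. By (C.1), the face $x\vee y'$ contains $y$ and is not contained in $E$, which contradicts maximality. So $x\vee y=\Omega$, and (B.1) gives central symmetry.

**Part 4: In all other cases, $\mathcal M$ is a product.** Now the graph is disconnected, and some component $\mathcal A$ has at least three atoms. Call a face *transversal* if it meets every atom of $\mathcal A$. A proper event is transversal exactly when it does not belong to $\mathcal A$. Moreover,
$$S\vee D=\Omega\qquad\text{if }S\text{ is transversal and }D\text{ belongs to }\mathcal A. \tag{C.2}$$
This holds because an atom that misses $D$ is in $\mathcal A$, and so it meets $S$.

*Claim. A nonempty intersection of two transversal faces is transversal.*

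Suppose that $S,S'$ are transversal, that $S\cap S'\ne\emptyset$, and that $S\cap S'$ misses an atom $D\in\mathcal A$. The three faces meet pairwise. Enlarge them to a maximal triple of faces with empty intersection, keeping their names. Each can be separated from the intersection of the other two, so by maximality each is a proper event. The event $D$ belongs to $\mathcal A$, and $S,S'$ do not.

The three events cover $\Omega$. Indeed, if $\omega$ is in none of them, then $S\vee\omega$ meets $S'\cap D$. So $s+\omega=y+y'$ for some $s\in S$, $y\in S'\cap D$ and vertex $y'$. Comparing memberships gives $s\in S'\cap D$, which is impossible.

Choose $x\in S\cap S'$ and an atom $D_1\subseteq D$. By (C.2) and Proposition 4.2(b),
$$x+t_1=y_1+r,\qquad y_1\in D_1,\quad r\notin S'.$$
Comparing memberships in $S'$ gives $y_1\in S'$ and $t_1\notin S'$. Hence $y_1\notin S$. Comparing memberships in $S$ and then in $D_1$ gives
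$$r\in S\setminus(S'\cup D_1),\qquad t_1\in D_1\setminus(S\cup S').$$

In particular, $S^c$ meets $S'^c$. The complements $S^c,S'^c,D^c$ have empty intersection, and they belong to the same components as $S,S',D$. The events $D$ and $D^c$ are not both atoms. After complementing all three events if necessary and repeating the previous paragraph, we may therefore assume that $D_2=D\setminus D_1$ is nonempty.

By (C.2) and Proposition 4.2(b) again,
$$t_1+t=y_2+s,\qquad y_2\in D_2,\quad s\in S.$$
Comparing memberships gives $t\in S\cap D_2$ and $s\in S\cap D_1$. Eliminating $t_1$, we obtain
$$x+s+y_2=r+t+y_1.$$
Within the face $S$, the events $S'$ and $D_1$ are disjoint. So $S\cap(S'\cup D_1)$ and its complement in $S$ are disjoint faces. The first contains $x$ and $s$, and the second contains $r$ and $t$. This contradicts Lemma 4.3 and proves the claim.

Now fix a vertex. For each atom $E\notin\mathcal A$, take whichever of $E$ and $E^c$ contains that vertex, and let $T$ be the intersection of these events. By the claim, $T$ is transversal.

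Let $V$ and $V'$ be the spans of the atoms in $\mathcal A$ and outside $\mathcal A$. Both contain the constants, and together they span all affine functions. A function $f\in V\cap V'$ is constant on $T$, and we subtract this constant. Then $f\mathbf 1_W$ is affine and vanishes on $T\cup W'$.

For $\omega\in W$, (C.2) and Proposition 4.2(b) give $\omega+t=s+w'$ with $s\in T$ and $w'\in W'$. Comparing memberships gives $t\in W'$. Hence $f(\omega)=0$. By symmetry, $f$ also vanishes on $W'$.

So $V\cap V'$ consists of the constants. Choose coordinates from $V$ and from $V'$. Every facet inequality involves only one of the two groups, so $\mathcal M$ is a product.

**Part 5: The centrally symmetric case.** A segment is a join, so let $\mathcal M=-\mathcal M$ have dimension at least two. Let $A$ be a facet, so that $\Omega=A\cup(-A)$. By Parts 2–4, $A$ is a join, a product, or centrally symmetric.

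If $A=A_1*A_2$, then $\mathcal M$ is the free sum of $\operatorname{conv}(\pm A_1)$ and $\operatorname{conv}(\pm A_2)$. If $A=A'\times N$, where $N$ is centrally symmetric of positive dimension and $A'$ may be a point, then $\mathcal M$ is a product with factor $N$.

In the remaining case, $A=A_1\times A_2$ and neither factor is centrally symmetric. By Part 3, each factor has a component with at least three atoms, and hence a partition into three nonempty events. Call these $Y_1,Y_2,Y_3$ and $Z_1,Z_2,Z_3$, and regard them as events of $A$.

Each event $E$ of $A$ extends to the event $\tilde E=E\cup-(A\setminus E)$ of $\mathcal M$. So we have two disjoint faces
$$(\tilde Y_1\cap\tilde Z_1)\setminus(\tilde Y_2\cup\tilde Z_2)=(Y_1\cap Z_1)\cup-(Y_2\cap Z_2),$$
$$(\tilde Y_1\cap\tilde Z_3)\setminus(\tilde Y_3\cup\tilde Z_2)=(Y_1\cap Z_3)\cup-(Y_3\cap Z_2).$$
Let $E$ be an event that contains the first and misses the second. By central symmetry, $E(-a)=1-E(a)$. Thus $E$ is $1$ on $Y_1\cap Z_1$ and $0$ on $Y_1\cap Z_3$. It is also $0$ on $Y_2\cap Z_2$ and $1$ on $Y_3\cap Z_2$.

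On $A_1\times A_2$, the affine function $E$ is therefore a sum of two nonconstant functions, one of each factor. Such a sum takes at least three values on the vertices, which is a contradiction. ∎

## D PROOF OF COROLLARY 5.2

All payoff vectors in these markets are 0/1 vectors, so they are vertices. In the positive cases we show that the polytope is nested. In the negative cases we exhibit a face that is not separated or not nested.

**(a)** Suppose that the market is hierarchical. If the scopes split into two groups with no common variable, the polytope is a product. Otherwise, a variable whose family of scopes is maximal lies in every scope. The polytope is then the join, over the values of that variable, of smaller hierarchical markets. By induction it is nested.

Conversely, suppose that the polytope is separated. Fixing variables, or restricting them to two values, defines a face.

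Let $T$ be a minimal set of variables contained in no scope, and suppose that $|T|\ge3$. Consider the face on which only the variables of $T$ vary, each over two values. Its affine functions are the multilinear polynomials of degree less than $|T|$. Its only affine dependency equates the sums of the even and the odd assignments. No swap is available, which contradicts Proposition 4.2(c).

So the scopes are the maximal cliques of a graph. If the market is not hierarchical, there are adjacent variables $i,j$, a neighbor $k\ne j$ of $i$ that is not adjacent to $j$, and a neighbor $l\ne i$ of $j$ that is not adjacent to $i$. The variables $k,i,j,l$ induce a path or a four-cycle, and Example 4.4 gives a contradiction.

**(b)** For $m\le2$ the polytope is a simplex. For $m=3$ it has six vertices and dimension four. Its only affine dependency equates the sums of the even and the odd permutations, so Proposition 4.2(c) fails. For larger $m$ this polytope is a face.

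**(c)** For $m\le2$ the polytope is a simplex, and for $m=3$ it is an octahedron. For $m=4$ it is centrally symmetric, with dimension $6$ and $24$ vertices. A centrally symmetric nested polytope is a product of cross-polytopes, since the only centrally symmetric join is a segment. In dimension $6$, such a product has $12$, $20$, or at least $32$ vertices. So the polytope for $m=4$ is not nested, and it is a face for all larger $m$.

**(d)** The listed cases give simplices and the octahedron. In every other case, after exchanging chosen and unchosen items if necessary, the choice of two items out of five is a face. There
$$\{1,2\}+\{1,3\}+\{4,5\}=\{1,4\}+\{1,5\}+\{2,3\}.$$
The first two terms on each side form disjoint edges, so Lemma 4.3 applies.

**(e)** Two teams give a segment. Four teams give the join of two squares, one for each half that may supply the champion.

With eight teams, let $a$ win its quarterfinal and meet the winner of $b$ against $c$. Let $e$ and $f$ win the other two quarterfinals. Require also that $c$ not win a semifinal, that $b$ not win the final, and that $f$ not lose the final. These conditions define a face.

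Let $x_1,\dots,x_4$ indicate, in order, that $c$ wins its quarterfinal, $b$ wins its semifinal, $a$ wins the final, and $f$ wins its semifinal. On this face all payoffs are affine functions of $x$, and the outcomes are exactly the binary strings with no two adjacent ones. The relation and the two faces of Example 4.4 apply unchanged. Larger tournaments contain the eight-team tournament as a face. ∎
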